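# Eradication in the network disease game: with little empathy, prediction is hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic SIS network game of Eksin, Shamma and Weitz, a healthy individual socializes when at most $a$ sick contacts do, and a sick individual socializes when at most $b$ healthy contacts do. Small $b$ means strong empathy. With infection and healing probabilities $\beta$ and $\delta$, the condition $\beta b<\delta$ eradicates the disease on every network in logarithmic time. We show that prediction becomes intractable just beyond this bound. Fix any constants with $\beta(b-2)>\delta$ and $1\le a\le b-2$, and let individuals play the equilibrium constructed by those authors. It is then NP-hard to distinguish $n$-node networks that eradicate the disease in $O(\log n)$ expected days from every initial state, from networks on which some initial state persists for $\exp(n^{\Omega(1)})$ days. This holds even when the reproduction number is zero. Eradication is also not monotone in empathy: over an explicit range of values of $b$, a single network can realize any prescribed pattern of fast eradication and exponential persistence. Finally, the epidemic can run any space-bounded computation, so predicting eradication by a given day is PSPACE-hard. The networks are specially constructed and contain hubs.

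---

Epidemic thresholds reduce a random process on a large network to one number. When contacts do not change their behavior, a susceptible-infected-susceptible (SIS) disease disappears in logarithmic time if $\beta\lambda_{\max}/\delta$ stays below one, where $\lambda_{\max}$ is the largest adjacency eigenvalue [1, 2]. A natural aim of behavioral epidemiology is to find the number that takes its place when individuals protect themselves and each other.

Eksin, Shamma and Weitz [3] posed this problem for a game played every day between the healthy and the sick. They bounded two reproduction numbers, $R_0$ and $R_*$, in terms of the empathy of the sick. In simulations on scale-free networks, the empathy that brings the bound on $R_*$ below one also predicted eradication from a fully infected population. Two questions remain for general networks. Is there a computable threshold for fast eradication from every initial state? Does each network have a critical empathy that separates eradication from persistence?

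Rigorous results exist for related models. Chatterjee, Sivakoff and Wascher [4] let healthy individuals isolate their sick neighbors at a fixed rate. They prove quick extinction on every graph when infection is slow, and exponential survival on expanders when it is fast. Stability conditions are available for well-mixed distancing games [5], and a zombie infection model is known to be non-monotone on constructed graphs [6]. Computing infection probabilities and certain forecasts is hard in network epidemics [7, 8]. Hardness is also known for general stochastic update rules [9], evolutionary games on graphs [10] and directed majority dynamics [11]. None of these results decides whether the game in [3] has a threshold.

Here we answer both questions negatively, the first assuming $\mathrm P\ne\mathrm{NP}$. We work with the exact Markov chain and the equilibrium used in [3]. The results require positive risk aversion and sufficiently weak empathy, as specified in (3) and Theorem 2. All individuals share the same fixed constants, and the network is undirected and unweighted. When the infection probability is small, the range in which we prove hardness misses the range of universal eradication by at most three values of an integer parameter. The picture resembles the computational transition of the hard-core model [12].

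## 1 Model

Let $G$ be a simple graph on $n$ individuals, and let $S(t)$ be the set of those who are sick on day $t$. Each day, individual $i$ either socializes ($x_i=1$) or quarantines ($x_i=0$). A sick individual who socializes is *spreading*. A healthy individual is *receptive* if it socializes and *hiding* otherwise.

Given the state and the actions, individuals update independently. A sick individual heals with probability $\delta\in(0,1)$. A receptive individual with $j$ spreading neighbors falls sick with probability $1-(1-\beta)^j$, where $\beta\in(0,1)$. A hiding individual stays healthy.

Let $\zeta$ be the first day on which nobody is sick. The worst-case eradication time is
$$\mathcal T(G)=\max_{S(0)}\ \mathbb E[\zeta].$$

### 1.1 Individual preferences: two tolerances

Write $s_i=1$ if $i$ is sick and $s_i=0$ otherwise. Up to a positive factor, the daily payoff in [3] is
$$u_i=x_i\Big(c_0-c_1(1-s_i)\sum_{j\sim i}x_js_j-c_2s_i\sum_{j\sim i}x_j(1-s_j)\Big).\tag{1}$$
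The positive constants $c_0,c_1,c_2$ measure socialization, risk aversion and empathy. To exclude ties, assume that neither $c_0/c_1$ nor $c_0/c_2$ is an integer. Put
$$a=\lfloor c_0/c_1\rfloor,\qquad b=\lfloor c_0/c_2\rfloor .$$
In a pure Nash equilibrium of the daily game:

- a healthy individual hides exactly when it has more than $a$ spreading neighbors;
- a sick individual spreads exactly when it has at most $b$ receptive neighbors.

### 1.2 The equilibrium

Start from $A_0=\emptyset$ and iterate
$$A_{j+1}=\big\{u\text{ sick}:\ u\text{ has at most } b \text{ healthy neighbors } v\text{ with at most }a\text{ neighbors in }A_j\big\}.\tag{2}$$
These sets increase to the spreading set of an equilibrium. It is the equilibrium with the fewest spreading individuals, obtained by the usual iteration for games with complementarities [13]. It is also the one constructed in Appendix B of [3] and used in the simulations there: after dominated actions are eliminated, the undecided sick quarantine and the undecided healthy socialize. Individuals play this equilibrium every day.

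## 2 Results

### 2.1 Strong empathy eradicates on every network

The following elementary bound is the benchmark (Appendix A).

**Proposition 1.** *If $\beta b<\delta$, then $\mathcal T(G)=O(\log n)$ uniformly over all networks.*

### 2.2 Eradication under weak empathy is NP-hard to decide

Consider any fixed constants satisfying
$$\beta(b-2)>\delta,\qquad 1\le a\le b-2.\tag{3}$$
The second condition says that the healthy tolerate at least one spreading contact, and that empathy is somewhat weaker than risk aversion. The simulations in [3] use $\delta=0.2$, $c_0=1$, $c_1=0.24$ and $\beta\in\{0.1,0.2,0.3\}$. For these values, (3) holds whenever $c_2<1/6$.

**Theorem 1.** *Assume (3). There are constants $C,\kappa>0$ such that it is NP-hard to distinguish networks with property (P) from networks with property (E):*

- **(P)** *From some initial state, $\mathbb P\big(\zeta>e^{n^\kappa}\big)\ge 1-e^{-n^\kappa}$.*
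- **(E)** *$\mathcal T(G)\le C\log n$.*

*This holds for connected networks on which a lone sick individual never transmits, so that $R_0=R_*=0$. Under randomized reductions, $\kappa$ can be any constant below $1$.*

The proof is in Appendix G. Unless $\mathrm P=\mathrm{NP}$, no quantity computable in polynomial time separates (P) from (E). Unless $\mathrm{NP}=\mathrm{coNP}$, fast eradication does not always have a short, efficiently checkable certificate that rules out (P). The complexity cannot be much higher than stated, since (P) can be verified by guessing an initial state and simulating.

If $a\le\delta/\beta$, Proposition 1 and Theorem 1 cover every $b$ outside the interval $[\delta/\beta,\ \delta/\beta+2]$.

### 2.3 More empathy can make the disease endemic

**Theorem 2.** *Fix $\beta,\delta$ and $a\ge1$. Let $d$ and $\sigma\ge0$ be integers with $\beta(d-2)>\delta$ and $d\ge a+2\sigma+2$. For every nonempty $\mathcal B\subseteq\{d,\dots,d+\sigma\}$ there are constants $c,C>0$ and arbitrarily large connected networks, chosen independently of $b$, with the following properties for each $b\in\{d,\dots,d+\sigma\}$.*

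1. *If $b\in\mathcal B$ and everyone is initially sick, then $\mathbb P(\zeta>e^{cn})\ge0.9$.*
2. *If $b\notin\mathcal B$, then $\mathcal T(G)\le C\log n$.*

The proof is in Appendix H. With $\sigma=1$ and $\mathcal B=\{d\}$, an increase in empathy turns logarithmic eradication into exponential persistence. With $d$ and $\sigma$ large, the outcome on one network can switch any prescribed number of times as empathy increases.

### 2.4 The epidemic can run any computation

**Theorem 3.** *Assume (3) and fix $q$. Let $w$ be large, and let each coordinate of $\Phi:\{0,1\}^w\to\{0,1\}^w$ depend on at most $q$ bits. Put $z(r)=\Phi^r(z(0))$. Suppose that the first bit of $z(r)$ is $1$ exactly when $r<r_*$, where $1\le r_*\le\infty$. In time polynomial in $w$, one can construct a network and an initial state for which, with probability at least $0.9$:*

1. *$z(r)$ can be read in polynomial time from $r$ and $S(2r)$, for every $r\le\min(r_*,4^w)$;*
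2. *$2r_*<\zeta\le2r_*+O(w)$ if $r_*<\infty$, and $\zeta>4^w$ if $r_*=\infty$.*

*Consequently, given a network, an initial state and a day $t$ written in binary, it is PSPACE-hard to distinguish $\mathbb P(\zeta\le t)\ge0.9$ from $\mathbb P(\zeta\le t)\le0.1$.*

The proof is in Appendix I.

### 2.5 How behavior overcomes noise

All three theorems come from one construction. More than $b$ receptive individuals keep all their common sick neighbors in quarantine. When they hide, those neighbors are released, so the group acts as a switch. Risk aversion supplies negation, because additional spreading contacts can send a healthy individual into hiding and so prevent its infection.

The difficulty is that every part of such a device can fall sick or heal at random. We arrange that each member of a switch has either no spreading neighbor or more than $a$ of them. In both cases it cannot be infected, so the switches eventually become exact. The remaining errors are failures to transmit and slow recoveries. We suppress the former by redundancy, in the spirit of von Neumann [14], and allow a waiting time for the latter.

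## 3 Discussion

Empathy gives a guarantee that needs no knowledge of the network: the disease is eradicated quickly if $\beta b<\delta$. Under (3), no efficient criterion works for all networks unless $\mathrm P=\mathrm{NP}$. Simulation from a few standard initial states does not avoid this, since it would give a randomized polynomial-time algorithm for the problem in Theorem 1.

Reproduction numbers fail for a specific reason. They describe one sick individual among receptive contacts, which is when empathy restrains transmission most. During an epidemic, many contacts are sick or hiding, and that restraint can disappear.

The results have limits. The networks are engineered and have hubs, so they do not contradict the simulations in [3] on random scale-free networks. The proofs use the equilibrium (2). We do not settle other equilibrium selections, networks of bounded degree, the case $a\ge b-1$, or the interval $\delta/\beta\le b\le\delta/\beta+2$.

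## Appendix A. Basic facts

*Proof of Proposition 1.* A spreading individual has at most $b$ receptive neighbors. Hence $\mathbb E[|S(t+1)|\mid S(t)]\le(1-\delta+\beta b)|S(t)|$, and $\mathbb P(\zeta>t)\le n(1-\delta+\beta b)^t$. ∎

**Lemma 1 (blocking).** *Let $B$ be a set of nodes and $H$ a set of healthy nodes. Suppose that each node of $H$ has at most $a$ spreading neighbors outside $B$, and each sick node of $B$ has more than $b$ neighbors in $H$. Then no node of $B$ spreads.*

*Proof.* If $A_j\cap B=\emptyset$, each node of $H$ has at most $a$ neighbors in $A_j$. By (2), $A_{j+1}\cap B=\emptyset$. ∎

Call a healthy node *exposed* if it has between $1$ and $a$ spreading neighbors. Only exposed nodes can fall sick. Put $p=\min\{\beta,\delta,1-\delta,(1-\beta)^a\}$. Given today's state, nodes update independently, and each of the following has probability at least $p$:
$$\text{any given node is healthy tomorrow;}\quad\text{a sick node stays sick;}\quad\text{an exposed node falls sick.}\tag{4}$$

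Let $\mathcal E(\tau,t)$ be the event that no node is sick on $\tau$ consecutive days in $[0,t]$. A union bound gives
$$\mathbb P(\mathcal E(\tau,t))\ge1-n(t+1)(1-\delta)^{\tau-1}.\tag{5}$$

## Appendix B. The network of a program

From now on, assume
$$a\ge1,\qquad d\ge a+2\sigma+2,\qquad \beta(d-2)>\delta,\qquad d\le b\le d+\sigma .$$
Theorems 1 and 3 use $\sigma=0$ and $d=b$. Constants $c,C>0$ depend only on $\beta,\delta,a,d,\sigma$ and may change from line to line. Put
$$h=d+\sigma+1>b,\qquad k=a+\sigma+1.$$

**Programs.** A program has a finite set of variables, including a *power* variable $V$ and a *ground* variable $\bot$. Some variables are declared *locked*. It also has rules
$$X\leftarrow P,\ \neg Y\quad\text{at level }\ell\in\{d,\dots,d+\sigma\},$$
where the *head* $X\ne\bot$ and $Y$ are variables and $P$ is a set of variables. When $Y$ is not mentioned, it is $\bot$. Let $m$ be the total number of variables and rules.

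**Panels.** A *panel* is an independent set of $h$ nodes. A node is *gated* by a panel if it is joined to all $h$ of them. Each variable has its own *public* panel, and "gated by $X$" refers to that panel. Every panel node in the network, except those of $\bot$, is gated by $\bot$.

**Guards.** A *guard* of level $\ell$ has a clique $Q$ of $d$ nodes, an *inlet* node $g$, a set of nodes called its *payload*, and a *private* panel. Let $W$ be the union of $Q$, $\{g\}$ and the payload.

Each node of $Q$ is joined to all other nodes of $W$. The $i$th node of $Q$ is also joined to panel nodes $i+1,\dots,i+\ell$ modulo $h$, and has no further neighbors. Each panel node is therefore joined to all but at most $h-\ell\le\sigma+1$ nodes of $Q$.

The guard is *open* if $W$ contains at most $b-\ell$ healthy nodes, and *closed* otherwise. In particular, an open guard has at most $\sigma$ healthy nodes in $W$.

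**Cells.** A *cell* for the rule $X\leftarrow P,\neg Y$ at level $\ell$ has two guards of level $\ell$. The *input* guard has payload $F\cup U$, and the *output* guard has payload $Z\cup O$. Apart from the cliques, the neighbors of these nodes, and of the additional nodes $y$ and $\Gamma$, are as follows.

| Nodes | Number | Gated by | Other neighbors |
|---|---|---|---|
| $F$ | $k$ | input panel, every variable in $P$ | $y$, all of $\Gamma$, its own feeder |
| $U$ | $k$ | input panel, $Y$ | $y$, its own feeder |
| $y$ | $1$ | input panel | all of $F\cup U\cup Z$ |
| $\Gamma$ | $\ell-1$ | $\bot$ | all of $F$ |
| $Z$ | $\sigma+1$ | $\bot$ | $y$ |
| $O$ | $hk$ | output panel | one node of the panel of $X$, its own feeder |

Each node of the panel of $X$ has exactly $k$ neighbors in $O$. Each of the two inlets is also joined to its own feeder. Feeders are leaves of the trees described next.

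**Supply.** Fix a small $\eta>0$ such that $1/\eta$ is an integer and
$$\beta\big(d-2-4\eta(d+1)\big)\ge\delta+\eta .\tag{6}$$
The *reservoir* is a $d$-regular graph $R$ on $N$ nodes. Greedily mark a maximal family of its edges at mutual distances greater than $2/\eta$. Subdivide each marked edge by a new node, called a *port*. Every reservoir node is within bounded distance of a port, so there are at least $cN$ ports.

Join each port to the root of its own complete binary tree of depth $\lceil\log_2m\rceil+C$. Attach to each tree one cell for every rule. The feeders of a cell are distinct leaves of a subtree of bounded height, and different cells use disjoint subtrees.

Reservoir nodes, ports, tree nodes and inlets are *supply nodes*. All of them are gated by $V$. In a cell whose head $X$ is locked, the feeders, the inlets and $y$ are also gated by $X$.

This completes the network. It is connected, it does not depend on $b$, and $N\le n\le CmN$. Every node has degree greater than $b$. Since $a\ge1$, all neighbors of a lone sick individual are receptive, so that individual quarantines. Thus $R_0=R_*=0$.

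**Reading the state.** A variable $X$ is *on* if some cell with head $X$ has an open output guard, and *off* otherwise. In particular, $\bot$ is always off. A rule *holds* if its level equals $b$, every variable in $P$ is on, and $Y$ is off. A state is *clean* if all panel nodes are healthy.

For each guard, every node of $W$ has a designated neighbor called its *source*. This is the inlet for nodes of $Q$, the node $y$ for nodes of $Z$, and the feeder for all others.

## Appendix C. The panels become exact

**Lemma 2.**

1. *If the ground panel is healthy, no node gated by $\bot$ spreads.*
2. *If a guard is open, all healthy nodes of its panel and of $W$ hide. If $X$ is on, all healthy nodes of its panel hide.*
3. *Suppose that the ground panel and the panel of a closed guard are healthy. Then no node of $Q$, and no node gated by that guard's panel, spreads. The only possible spreading neighbor of a node of $W$ is its source.*
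4. *Suppose that $X$ is off, and that its panel, the ground panel and all private panels are healthy. Then no node gated by $X$ spreads.*
5. *A healthy ground panel stays healthy, and a clean state stays clean. From any state, a clean state is reached within $C\log n$ days with probability at least $0.9$.*

*Proof.* (1) Every neighbor of the ground panel is gated by it. Apply Lemma 1 with $H$ the ground panel and $B$ its neighbors.

(2) A sick node of $Q$ has at most $\ell+(b-\ell)$ healthy neighbors, so it spreads. At most $\sigma$ nodes of $Q$ are healthy. Each panel node and each healthy node of $W$ therefore has at least $d-2\sigma-1>a$ spreading neighbors.

Now take an open output guard with head $X$. A sick node of $O$ has at most two receptive neighbors, namely its feeder and one node of the panel of $X$. So it spreads. Each node of that panel then has at least $k-\sigma>a$ spreading neighbors.

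(3) Let $B$ consist of $Q$ and the nodes gated by the guard's panel. Let $H$ consist of that panel and the healthy nodes of $W$. By (1), no panel node and no node of $\Gamma$ or $Z$ spreads.

Inspecting the cell shows that the guard's panel has no spreading neighbor outside $B$. It also shows that a node of $W$ has none outside $B$ except possibly its source. For the input guard, this uses $y\in B$.

A gated node has $h>b$ neighbors in $H$. A sick node of $Q$ has more than $\ell+(b-\ell)$ neighbors in $H$, because the guard is closed. Since $a\ge1$, Lemma 1 applies.

(4) The neighbors of the panel of $X$ are ground nodes, nodes gated by $X$, and nodes of $O$ in cells with head $X$. The last do not spread, by (3). Apply Lemma 1 with $H$ the panel and $B$ the nodes it gates.

(5) By (1), a healthy ground panel stays healthy. After that, a private panel that is entirely healthy stays so: its nodes hide by (2), or have no spreading neighbor by (3). Once all private panels are healthy, the same holds for each public panel, by (2) and (4).

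By (4) of Appendix A, any given panel is entirely healthy on the next day with probability at least $p^h$. There are at most $n$ panels. A union bound over each of the three stages finishes the proof. ∎

## Appendix D. How variables turn off

**Lemma 3.** *Suppose that the state on day $0$ is clean.*

1. *The node $y$ of a cell can be exposed only on a day when its rule holds.*
2. *A locked variable that is off stays off.*
3. *On the event $\mathcal E(\tau,t)$, suppose that $X$ is on on day $t$. Then either a rule with head $X$ holds on some day in $[t-2\tau,t-2]$, or $t<2\tau$ and a cell with head $X$ had a sick node in $Z\cup\{y\}$ on day $0$.*
4. *On the event $\mathcal E(\tau,t+2\tau)$, if $V$ is off throughout $[t,t+2\tau]$, then $\zeta\le t+2\tau$.*

*Proof.* (1) Suppose that $y$ is exposed. Its spreading neighbors lie in $F\cup U$, so the input guard is open. Hence $b\ge\ell$, and each of $F$ and $U$ contains at least $k-\sigma=a+1$ sick nodes.

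If $Y$ were on, each sick node of $U$ would have at most two receptive neighbors, $y$ and its feeder. All these nodes would spread, and $y$ would hide. So $Y$ is off and no node of $U$ spreads. Some node of $F$ must then spread, which forces every variable in $P$ to be on.

A sick node of $F$ now has at most $\ell+1$ receptive neighbors, namely $\Gamma$, $y$ and its feeder. If $b>\ell$, all these nodes would spread, and again $y$ would hide. So $b=\ell$.

(2) If $X$ is off, all its output guards are closed. Their sources are gated by $X$ and do not spread. By Lemma 2(3), no node in their sets $W$ falls sick, so the guards stay closed.

(3) An open output guard has a sick node in $Z$, since $|Z|=\sigma+1$. By Lemma 2(2) and 2(3), that node can be infected only by $y$. Trace back its current illness, and then the illness of $y$ that caused it. Each covers fewer than $\tau$ days. Either one of them was present on day $0$ and $t<2\tau$, or $y$ was exposed on a day in $[t-2\tau,t-2]$. Apply (1).

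(4) No inlet spreads while $V$ is off, so no clique node falls sick. From day $t+\tau$ all cliques are healthy. All guards are then closed and all variables are off. Every node is a clique node, a ground node, or gated by some panel, so nobody spreads. Everyone is healthy $\tau$ days later. ∎

Nothing in Appendices C and D depends on the choice of the $d$-regular graph $R$.

## Appendix E. The reservoir

For $M\le N$, call $R$ *$M$-sparse* if every connected subgraph with $v\le M$ nodes has at most $v-1+\eta v$ edges.

**Lemma 4.** *There are constants $\kappa_0,\alpha>0$ with the following property. For every large $N_0$, one can construct a $d$-regular graph on $N\in[N_0,CN_0]$ nodes*

1. *that is $N^{\kappa_0}$-sparse, in deterministic polynomial time;*
2. *that is $\alpha N$-sparse with probability $1-o(1)$, in randomized polynomial time.*

*Proof.* (1) Lubotzky, Phillips and Sarnak [15] construct regular graphs of a fixed degree at least $d$, with girth $\Omega(\log N)$ and size within a constant factor of any target. Take the bipartite double cover and keep $d$ disjoint perfect matchings. The result has girth $\gamma\ge c\log N$.

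A connected subgraph with more than $v-1+\eta v$ edges contains a cycle. So $v\ge\gamma\ge2/\eta$, and its average degree is at least $2+\eta$. A graph with average degree at least $x\ge2$ and girth at least $\gamma$ has at least $(x-1)^{\gamma/2-1}$ nodes [16]. Hence $v\ge(1+\eta)^{\gamma/2-1}>N^{\kappa_0}$ for a suitable $\kappa_0$.

(2) Use the pairing model with $N$ even. The expected number of $v$-sets spanning more than $(1+\eta/2)v$ edges is at most
$$\binom Nv2^{dv}(Cv/N)^{(1+\eta/2)v}\le\big(C(v/N)^{\eta/2}\big)^v .$$
For small $\alpha$, the sum over $v\le\alpha N$ is $o(1)$. The girth is at least $2/\eta$ with probability bounded away from zero [17], and this can be ensured by resampling. A connected subgraph containing a cycle then has $v\ge2/\eta$, so $(1+\eta/2)v\le v-1+\eta v$. ∎

From now on $R$ is $M$-sparse, and $M_0=(1-\delta)M/(2d+2)$. As in [1, 4], expansion keeps the infection alive. Because of hiding, we count only healthy nodes with a unique sick neighbor.

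**Lemma 5.** *Suppose that the ground panel is healthy, $V$ is on, and at least $M_0$ reservoir nodes are sick. Then at least $M_0$ are sick on the next day, except with probability $e^{-cM}$.*

*Proof.* Let $S$ be the set of sick reservoir nodes. If $|S|>M/(d+1)$, the expected number that stay sick is at least $2M_0$, and Chernoff's bound applies.

Otherwise, consider the subgraph of $R$ formed by the edges that meet $S$. It has at most $M$ nodes. Take a component with $s$ sick nodes, $u$ healthy nodes having one sick neighbor, and $u'$ healthy nodes having several. Put $v=s+u+u'\le(d+1)s$. Counting degrees and using sparsity, its number $e$ of edges satisfies
$$ds+u+2u'\le2e\le2v-2+2\eta v.$$
Therefore $u\ge(d-2)s+2-2\eta v$.

The component meets at most $1+\eta v$ marked edges. Indeed, if it meets more than one, choose an endpoint of each in the component. The balls of radius $1/\eta$ about these endpoints are disjoint, and each contains at least $1/\eta$ nodes of the component.

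So at least $(d-2)s-4\eta v$ of the $u$ nodes are not endpoints of marked edges. Each of them has exactly one spreading neighbor in the whole network, because all of $S$ spreads and no panel node does. Each falls sick with probability $\beta$.

By (6), the expected number of sick reservoir nodes tomorrow is at least $(1+\eta)|S|\ge(1+\eta)M_0$. Chernoff's bound applies again. ∎

## Appendix F. How variables turn on

Call a cell *ready* if:

- the sets $W$ of both guards are entirely sick, except for $Z$;
- $y$, $Z$, $\Gamma$ and both private panels are healthy;
- exactly one node $f\in F$ has a sick feeder.

**Lemma 6.** *There are a constant $C_0$ and an integer $\Delta=O(\log m)$ such that the following holds. Fix a rule $X\leftarrow P,\neg Y$ and a day $t\ge\Delta$. The probability that all four statements below are true is at most $(\Delta+2)\exp(-M/m^{C_0})$.*

1. *At least $M_0$ reservoir nodes are sick on day $t-\Delta$.*
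2. *Throughout $[t-\Delta,t+1]$, the ground panel is healthy, $V$ is on, and $X$ is on if it is locked.*
3. *The rule holds on day $t$, and either the state is clean or $Y=\bot$.*
4. *$X$ is off on day $t+2$.*

*Proof.* A *script* prescribes the health of a bounded number of nodes on each of several consecutive days, using only the three kinds of step in (4) of Appendix A. A script followed so far is followed for one more day with conditional probability at least a constant $p_0>0$. Scripts on disjoint sets of nodes take this step independently.

We give scripts that are valid under statements 2 and 3 and that turn $X$ on. They never mention public panels. After their first day, they always ask the two private panels of their cell to be healthy.

*Reaching a cell.* On day $t-\Delta$, choose $cM$ sick reservoir nodes at mutual distances larger than a suitable constant. From each, follow a shortest path to a port and then descend its tree to the feeders of the cell for our rule. This gives successive layers $L_0,\dots,L_r$ of bounded size. Here $L_0$ is the chosen node, $L_r$ is the set of feeders, and $r=O(\log m)$. Let $L_{r+1}$ consist of $F$, $U$, $O$ and the inlets.

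For $i\le r$, stage $i$ asks that $L_i$ be sick, and that $L_{i+1}$ and its other neighbors outside public panels be healthy. Stage $0$ can be reached in one day. We repeat it as needed so that all scripts have the same length.

Each node of $L_i$ has at most $d$ neighbors outside panels. The panels gating it have no receptive node, by Lemma 2(2). So it spreads. Each node of $L_{i+1}$ then has exactly one spreading neighbor, and may be asked to fall sick on the next day.

On day $t-1$, ask that $L_r$ and $L_{r+1}$ be sick and that the rest of the cell be healthy. Both guards are closed. Each inlet has at most $d$ receptive neighbors, so it spreads. By Lemma 2(3), all clique nodes are exposed. We may therefore ask that the cell be ready on day $t$.

*Passing through the cell.* On day $t$ the rule holds, so $\ell=b$ and the input guard is open. No node of $U$ spreads, because $Y$ is off. The node $f$ has at most $\ell$ receptive neighbors, namely $\Gamma$ and $y$, so it spreads.

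Apply Lemma 1 to $B=F\setminus\{f\}$, with $H$ consisting of $\Gamma$, $y$ and the feeders of $B$. Each node of $B$ has $\ell+1>b$ neighbors in $H$. Each node of $H$ has at most one spreading neighbor outside $B$. So $f$ is the only spreading neighbor of $y$, and $y$ is exposed.

On day $t+1$, ask that $y$ be sick and that both sets $W$ be unchanged. The receptive neighbors of $y$ lie in $Z$, and $|Z|\le b$, so $y$ spreads. The output guard is closed, so every node of $Z$ is exposed. On day $t+2$, ask that the set $W$ of the output guard be entirely sick. Then $X$ is on.

*Counting.* The $cM$ scripts use disjoint sets of nodes. The conditions that make a step valid are determined by the state before that step. Suppose that these conditions hold and that at least $cM(p_0/2)^i$ scripts have survived $i$ steps. By Chernoff's bound, at least $cM(p_0/2)^{i+1}$ survive the next step, except with probability $\exp(-cM(p_0/2)^ip_0/8)$. Since $i\le\Delta+1=O(\log m)$, this is at most $\exp(-M/m^{C_0})$. Sum over the steps. ∎

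For a set $I$ of variables, define an initial state $s_I$ as follows. All reservoir nodes are sick. Every cell is ready, except that $Z$ is sick in the cells whose head lies in $I$. All other nodes are healthy. This state is clean, and the variables outside $I$ are off.

**Lemma 7.** *There is a constant $C_1$ with the following property. Put $\Lambda=M/m^{C_1}$, and suppose that $\Lambda\ge m$. Suppose that each variable of $I$ heads a rule of level $b$. Starting from $s_I$, with probability at least $1-e^{-\Lambda}$:*

1. *all variables of $I$ are on on days $0$ and $1$;*
2. *for all $t\le e^\Lambda$, if a rule with head $X$ holds on day $t$, and $V$ (and $X$, if locked) is on throughout $[0,t+1]$, then $X$ is on on day $t+2$.*

*Proof.* For $t\ge\Delta$, combine Lemmas 5 and 6.

For $t<\Delta$, use the cell for the rule at each of the at least $cN\ge cM$ ports. If $X\notin I$, the script keeps the cell ready until day $t$ and then passes through it as in Lemma 6. If $X\in I$, the script keeps the set $W$ of a level-$b$ output guard sick through day $\Delta+2$. This also gives (1). The same counting applies to these scripts.

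After enlarging $C_0$, the total probability of failure is at most $Ce^\Lambda m(\Delta+2)\exp(-M/m^{C_0})$. This is at most $e^{-\Lambda}$ when $C_1$ is large enough. ∎

## Appendix G. Proof of Theorem 1

Take $\sigma=0$ and $d=b$, so that every rule has level $b$. Given a 3-CNF formula, create locked variables $X_i$ and $\bar X_i$ for its literals, and a variable $Y_j$ for each clause. The rules are
$$X_i\leftarrow\emptyset,\qquad \bar X_i\leftarrow\neg X_i,\qquad Y_j\leftarrow L\ \text{ for each literal $L$ of clause $j$},\qquad V\leftarrow\{Y_j:\text{all }j\}.$$

Use Lemma 4(1), with $N$ a sufficiently large fixed power of $m$. For any fixed $\kappa<\kappa_0$, this gives $\Lambda\ge\max(m,n^\kappa)$. Lemma 4(2) gives the same for any fixed $\kappa<1$, with probability $1-o(1)$. Both constructions take polynomial time.

*The formula is satisfiable.* Let $I$ consist of $V$, all clause variables, and the true literals of a satisfying assignment. Start from $s_I$. The false literals are off on day $0$ and stay off, by Lemma 3(2).

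So on any day when all of $I$ is on, each variable of $I$ heads a rule that holds. By Lemma 7 and induction, all of $I$ stays on through day $e^\Lambda$ with probability at least $1-e^{-\Lambda}$. Somebody is sick whenever $V$ is on. This proves (P).

*The formula is unsatisfiable.* Start from any state. With probability at least $0.9$, the state is clean after $C\log n$ days. Restart the clock on that day. By (5), the event $\mathcal E(\tau,8\tau)$ has probability at least $0.9$ for $\tau=\lceil C\log n\rceil$. Assume that it occurs.

If $X_i$ is on on day $2\tau$, it was on on all earlier days, because it is locked. The rule for $\bar X_i$ has then never held, so $\bar X_i$ is off on day $2\tau$ by Lemma 3(3). The literals that are on on day $2\tau$ are therefore consistent, and all other literals stay off forever.

Extend these literals to an assignment, and take a clause $j$ that it violates. No rule for $Y_j$ holds from day $2\tau$ on. By Lemma 3(3), $Y_j$ is off throughout $[4\tau,8\tau]$, and then $V$ is off throughout $[6\tau,8\tau]$. By Lemma 3(4), the disease is gone by day $8\tau$.

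Thus, from every state, eradication occurs within $C\log n$ days with probability at least $0.8$. The Markov property gives (E). ∎

## Appendix H. Proof of Theorem 2

Use only the variables $V$ and $\bot$, neither of them locked. For each $\ell\in\mathcal B$, include the rule $V\leftarrow\emptyset$ at level $\ell$. Then $m$ and $\Delta$ are constants, and $n=\Theta(N)$. Take an $\alpha N$-sparse reservoir from Lemma 4(2).

*Case $b\notin\mathcal B$.* No rule ever holds. Wait for a clean state, restart the clock, and take $\tau=\lceil C\log n\rceil$. On $\mathcal E(\tau,4\tau)$, Lemma 3(3) shows that $V$ is off throughout $[2\tau,4\tau]$. Lemma 3(4) gives eradication by day $4\tau$. As in Appendix G, $\mathcal T(G)\le C\log n$.

*Case $b\in\mathcal B$.* Start with everyone sick. Choose a constant $t_0$ with $(1-p^h)^{t_0}\le0.05$. With probability at least $0.95$, the ground panel is healthy from day $t_0$ on.

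Take $M=\alpha'N$, where $\alpha'\le\alpha$ is small enough that $M_0\le(1-\delta)^{t_0}N/2$. Except with probability $e^{-cn}$, both of the following occur:

- at least $M_0$ reservoir nodes stay sick through day $t_0$;
- some output guard of level $b$ keeps its set $W$ entirely sick through day $t_0+\Delta+1$.

The second event keeps $V$ on through that day.

The rule of level $b$ holds every day and has $Y=\bot$. Lemmas 5 and 6 therefore apply even though the state need not be clean. Inductively, Lemma 5 keeps $M_0$ reservoir nodes sick while $V$ is on, and Lemma 6 keeps $V$ on for another day. Each application fails with probability at most $e^{-cn}$. A union bound over $e^{cn/2}$ days proves the claim for large $n$. ∎

## Appendix I. Proof of Theorem 3

Take $\sigma=0$, $d=b$ and $\tau=\lceil Cw\rceil$. Indices $j$ are read modulo $2\tau+1$.

**The program.** There are clock variables $K_j,J_j$, and data variables $D_{i,\varepsilon,j}$ for $1\le i\le w$ and $\varepsilon\in\{0,1\}$. Only $V$ is locked. Write $\mathrm{tick}_j$ for the premises $K_j,\neg J_j$. For each $j$, the rules are:

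- $K_{j+1}\leftarrow\mathrm{tick}_j$;
- $J_{j'}\leftarrow\mathrm{tick}_j$, for $j'=j-\tau,\dots,j$;
- $V\leftarrow\mathrm{tick}_j,\ D_{1,1,j}$;
- $D_{i,\varepsilon,j+1}\leftarrow\mathrm{tick}_j,\ D_{i_1,\varepsilon_1,j},\dots,D_{i_q,\varepsilon_q,j}$, for each line of the truth table of $\Phi_i$ in which the input bits $i_1,\dots,i_q$ have values $\varepsilon_1,\dots,\varepsilon_q$ and the output is $\varepsilon$.

Also give each variable $X\ne\bot$ the rule $X\leftarrow\{\bot\}$, which never holds. Start from $s_I$, where $I$ consists of $V$, $K_0$ and the variables $D_{i,z_i(0),0}$.

We have $m=O(\tau^2)$. Choose $N$ polynomial in $m$ so that $\Lambda\ge m$. If $C$ and $w$ are large, then with probability at least $0.9$ both the conclusion of Lemma 7 and the event $\mathcal E(\tau,4^{w+1})$ hold. Assume this, and consider only days up to $4^{w+1}\le e^\Lambda$.

Call days $2r$ and $2r+1$ *round* $r$, and regard the variables of $I$ as produced in round $-1$. A variable is *produced* in a later round if one of its rules holds on a day of that round. By Lemma 3(3), a variable that is on in round $r$ was produced in one of the rounds $r-\tau,\dots,r-1$. By Lemma 7, a rule that holds on both days of round $r-1$ keeps its head on during round $r$, provided that $V$ is on through day $2r$.

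**Claim.** If $V$ is on through day $2r$, then on both days of round $r$:

- $\mathrm{tick}_j$ is satisfied exactly when $j\equiv r$;
- $D_{i,\varepsilon,r}$ is on exactly when $\varepsilon=z_i(r)$.

We argue by induction on $r$. The variable $K_r$ is on. Any other $K_j$ that is on has $j\equiv r'$ for some $r'$ with $\max(0,r-\tau+1)\le r'<r$. The tick of round $r-1$ keeps $J_{r'}$ on, so $\mathrm{tick}_j$ fails.

The ticks of the last $\tau$ rounds produce only variables $J_{j'}$ with $j'\in[r-2\tau,r-1]$. None of these indices is congruent to $r$. So $J_r$ is off and $\mathrm{tick}_r$ is satisfied.

Among the last $\tau$ rounds, only round $r-1$ can produce a data variable with last index $r$. It produces exactly those that encode $z(r)$, and they are on during round $r$. This proves the claim.

**Conclusion.** A rule for $V$ holds on both days of every round $r<r_*$, as long as the claim applies. By Lemma 7 and induction on days, $V$ is on through round $\min(r_*,4^w)$. This gives statement 1 and the lower bounds on $\zeta$.

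If $r_*<\infty$, then $r_*\le2^w$. Suppose that $V$ were on on day $2(r_*+\tau)$. Being locked, it would have been on on all earlier days. The claim would then show that no rule for $V$ holds in rounds $r_*,\dots,r_*+\tau-1$, contradicting Lemma 3(3). So $V$ is off from that day on, and $\zeta\le2r_*+4\tau$ by Lemma 3(4).

Finally, fix a polynomial-space Turing machine for a PSPACE-complete language. Its step map has the required form with bounded $q$, when the first bit is set permanently to $0$ on acceptance. For large $w$, the query day $t=4^w$ separates acceptance from rejection. ∎
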